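# Hardness of Bidirectional Inference Counts on Cacti and Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bidirectional inference count $\mathcal B(G)$ is the number of tie-free pairs of conditional maximum-a-posteriori maps of a binary restricted Boltzmann machine on the graph $G$. It is known to be computable in polynomial time on forests of bounded degree and on cycles. We prove that computing it is #P-complete, under Turing reductions, on bipartite cacti of maximum degree four and on bipartite outerplanar graphs of maximum degree three. The input is an unweighted graph of treewidth two. Unless FP = #P, neither degree bound can be lowered: we give a polynomial-time algorithm that covers all cacti of maximum degree three. The proofs use a trace formula in which the ratio of two edge weights is an element of a group algebra. The formula also gives a periodic family of graphs whose counts obey no linear recurrence with constant coefficients. For fixed bounds on degree and treewidth, reduction modulo small primes yields a deterministic fully polynomial approximation scheme.

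## 1 The complexity problem

Give a finite simple graph $G=(V,E)$ real biases $b_u$ and real weights $w_{uv}=w_{vu}$. Each vertex then computes

$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{uv\in E}w_{uv}z_v>0\Big\}$$

on the binary states of its neighbors. Parameters for which one of these affine forms vanishes at a binary input are excluded. Following Ferudun [2], let $\mathcal B(G)$ be the number of tuples $(f_u)_{u\in V}$ that occur. For bipartite $G$, such a tuple is the pair of conditional MAP maps of a restricted Boltzmann machine.

The paper [2] evaluates $\mathcal B$ by a recurrence on forests and by a corrected matrix trace on cycles. Formulas of this kind usually extend, by dynamic programming, to graphs of bounded degree and treewidth. We ask whether that happens here. Theorem 8 shows that the count is already #P-complete on cacti of maximum degree four and on outerplanar graphs of maximum degree three. (A *cactus* is a connected graph in which each edge lies on at most one cycle.) Together with [2], this settles every pair of fixed bounds: unless FP = #P, the count on graphs of maximum degree at most $\Delta$ and treewidth at most $t$ is polynomial-time computable exactly when $\Delta\le2$ or $t\le1$.

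The closest earlier work we know is Hliněný's. As noted in [2], $\mathcal B(G)$ counts the chambers of a hyperplane arrangement, so it is a Tutte evaluation of a rational matroid [10]. At bounded branch-width, the Tutte polynomial is tractable over each finite field [4] and #P-hard over the rationals [5]. The hard instances of [5] are carried by the entries of an input matrix. Here the matrix has entries 0 and 1, and all $2^{\deg u}$ hyperplanes at each vertex must be present. We can choose neither numbers nor constraints, and have to produce both from the shape of the graph.

Integration against the Euler characteristic [9], its use for counting chambers [1], interpolation by lengthening paths [6], and the approximation of weights by gadgets [3] are established techniques that we borrow.

## 2 Exact composition in series

Let $\int$ be the linear functional on polyhedral functions on $\mathbb R^n$ that gives a nonempty relatively open convex polyhedron $P$ the mass $(-1)^{n-\dim P}$. Up to sign this is the Euler integral, and it obeys Fubini's theorem [9]. On the line, an open interval has mass $1$ and a point has mass $-1$.

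For a list of weights $w$, let $\Sigma(w)$ be its set of subset sums. As the bias varies, these weights give

$$\phi(w)=|\Sigma(w)|+1$$

threshold functions. The function $\phi$ is symmetric, even in each argument and invariant under scaling. Zero arguments can be dropped.

**Lemma 1.** *For every graph,* $\mathcal B(G)=\int_{\mathbb R^E}\prod_u\phi\big((w_e)_{e\ni u}\big)\,dw$.

*Proof.* The integrand counts the tuples realizable with the weights $w$. For a realizable tuple, the set of such $w$ is the projection of an open convex polyhedral cone. It therefore has mass $1$. □

Let $D(w)$ be the multiset of distances between pairs of distinct elements of $\Sigma(w)$. Since $\Sigma(w,b)=\Sigma(w)\cup(\Sigma(w)+b)$, we have

$$\phi(w,b)=2|\Sigma(w)|+1-\#\{s\in D(w):s=b\}\quad(b>0),\qquad \int_{b>0}\phi(w,b)\,db=\binom{|\Sigma(w)|+2}{2}.\tag{1}$$

Let $\mathcal H$ be the space of even functions on $\mathbb R$ that are constant off a finite set. Let $\mathcal H_0$ be the subspace of those constant off $\{0\}$, with coordinates $(g(0),g(1))$. A complement of $\mathcal H_0$ has the basis

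$$h_s(x)=\mathbf 1\{|x|=s\}+\mathbf 1\{x\ne0\},\qquad s>0.$$

For $g\in\mathcal H_0$,

$$\int h_sg=0,\qquad \int h_sh_{s'}=-2\big(1+\mathbf 1\{s=s'\}\big),\qquad \phi(w,\cdot)+\sum_{s\in D(w)}h_s\in\mathcal H_0.\tag{2}$$

A *link* is a graph with two extra half-edges, an input and an output. Its *kernel* $k(x,y)$ is the integral of Lemma 1 over the ordinary edges, with weights $x$ and $y$ on the half-edges. The kernel acts on $\mathcal H$ by $(kg)(y)=\int k(x,y)g(x)\,dx$. The product $XY$ of two links joins the output of $Y$ to the input of $X$. *Closing* a link joins its own two half-edges.

Write elements of the group algebra of $\mathbb Q_{>0}$ as $F=\sum_rF_r\langle r\rangle$, identify $\langle1\rangle$ with $1$, and put $\sigma(F)=\sum_rF_r$. Define $\theta_r(x,y)=-\tfrac12h_{r|x|}(y)$ for $x\ne0$, and $\theta_r(0,y)=0$.

**Theorem 2.** *The kernel of a link is uniquely $k=k_0+\sum_{r\in\mathbb Q_{>0}}F_r\theta_r$, where the sum is finite and $k_0$ depends only on which of $x,y$ vanish. Identify $k$ with the pair $(Q,F)$, where $Q$ is the matrix of $k_0$ on $\mathcal H_0$. Then products of links correspond to componentwise products of pairs, and the count of the closed link is*

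$$\operatorname{cl}(Q,F)=\operatorname{tr}Q-\sigma(F)-F_1.\tag{3}$$

*Proof.* For any ordering of the binary vectors,

$$|\Sigma(w)|=\sum_z\prod_{z'<z}\big(1-\mathbf 1\{w\cdot z=w\cdot z'\}\big).$$

Thus $\phi$ is a linear combination of indicators of rational linear subspaces. This class of functions is closed under products and under integrating out a coordinate, so it contains $k$. Also $k$ is even in each variable. Hence, for $y>0$,

$$k(1,y)=\text{constant}+\sum_rc_r\mathbf 1\{y=r\},$$

with finitely many rational $r$. The decomposition holds exactly when $F_r=-2c_r$.

By (2), $\theta_r$ annihilates $\mathcal H_0$ and sends $h_s$ to $h_{rs}$, while $k_0$ annihilates every $h_s$. This proves the product rule. With indices $j\in\{0,1\}$,

$$Q_{j0}=-k_0(0,j),\qquad Q_{j1}=2k_0(1,j).\tag{4}$$

So $\int k_0(x,x)\,dx=\operatorname{tr}Q$, and $\int\theta_r(x,x)\,dx=-1-\mathbf 1\{r=1\}$. Lemma 1 now gives (3). □

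We call $F$ the *multiplier*. From now on any pair $(Q,F)$ is treated as a kernel, whether or not it comes from a link. The pair $(I,1)$ acts as a bare edge.

Let $K$ be a single vertex, with kernel $\phi(x,y)$. Let $N$ be the kernel $\int_{b\ne0}\phi(x,y,b)\,db$. Let $L=3N-2K$; this is a vertex with a pendant leaf. By (1) and (4),

$$K=\left(\begin{pmatrix}-2&6\\-3&12\end{pmatrix},2\right),\qquad N=\left(\begin{pmatrix}-6&24\\-12&80\end{pmatrix},20\right),\qquad L=\left(\begin{pmatrix}-14&60\\-30&216\end{pmatrix},56\right).$$

Denote the matrices of $K$ and $L$ by $Q_K$ and $Q_L$. The cycle formula of [2] is the case $\operatorname{cl}(K^n)=\operatorname{tr}Q_K^n-2^{n+1}$.

## 3 Chords and loops create new ratios

We use two operations on a link $X$. The *chord* $\mathsf C(X)$ attaches a new vertex at each end of $X$, joins these two vertices by an edge, and gives each a new half-edge. The *loop* $\mathsf O(X)$ attaches both ends of $X$ to one new vertex, which receives both new half-edges. If $X$ has kernel $k$, the new kernels are

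$$\iiint\phi(x,c,a)\,k(a,b)\,\phi(y,c,b)\,da\,db\,dc,\qquad \iint\phi(x,y,a,b)\,k(a,b)\,da\,db.$$

These formulas extend the operations linearly to all pairs, and the results are again pairs by the proof of Theorem 2. Denote their multipliers by $\Phi_{\mathsf C}(Q,F)$ and $\Phi_{\mathsf O}(Q,F)$. Put

$$[r]=\langle r\rangle+\langle1/r\rangle,\qquad\tau=[2],\qquad U_q=\begin{pmatrix}1&-3q\\0&1\end{pmatrix},$$

$$Y_r=[r+1]+[r-1]+\Big[\frac{r+1}r\Big]+\Big[\frac{r-1}r\Big]\qquad(r>1).$$

In the proofs, $\delta_r=\mathbf 1\{y=r\}$ for $y>0$, and $\delta_0=\delta_\infty=0$.

**Lemma 3.** *For every matrix $Q$ and rational $r>1$,*

$$\Phi_{\mathsf C}(Q,0)=-4Q_{00}-20Q_{01}+40Q_{10}+200Q_{11},$$

$$\Phi_{\mathsf C}(0,1)=60+16\tau,\qquad\Phi_{\mathsf C}(0,[r])=140[r]+16Y_r-112.$$

*In particular,* $\Phi_{\mathsf C}(U_q,1)=16\tau+256+60q$.

*Proof.* Suppose first that $k(a,b)=g(a)g'(b)$ with $g,g'\in\mathcal H_0$. The chord is then a product of $g(1)N-g(0)K$ and $g'(1)N-g'(0)K$. Its multiplier is $(20g(1)-2g(0))(20g'(1)-2g'(0))$. Linearity and (4) give the first formula.

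Now take $k=\theta_r$ for any rational $r>0$, and set $x=1$. By (2), the integral over $a,b$ is $-2G(c)$, where

$$G(c)=\sum_{s\in D(1,c)}\ \sum_{s'\in D(y,c)}\big(1+\mathbf 1\{rs=s'\}\big).$$

The multiplier is therefore read from $-4G(0)+8\int_{c>0}G(c)\,dc$, by discarding the constant in $y$ and replacing $\delta_s$ with $\langle s\rangle$. Here $G(0)=1+\delta_r$. For $c>0$, with zeros omitted,

$$D(y,c)=\{y,y\}+\{c,c\}+\{y+c,|y-c|\}-2\cdot\mathbf 1\{c=y\}\{y\}.$$

The summands $1$ in $G$ total $(6-3\cdot\mathbf 1\{c=1\})(6-3\cdot\mathbf 1\{c=y\})$. Up to a constant, this integrates to $-9\delta_1$.

It remains to integrate the coincidences $rs=s'$. The part $\{c,c\}$ of $D(y,c)$ contributes a constant in $y$. So does that of $D(1,c)$, by the substitution $c\mapsto yc$. Up to constants, the other parts give the following integrals over $c>0$.

| | $\{y,y\}$ | $\{y+c,\lvert y-c\rvert\}$ | $-2\cdot\mathbf 1\{c=y\}\{y\}$ |
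|---|---|---|---|
| $\{r,r\}$ | $4\delta_r$ | $2\delta_r$ | $4\delta_r$ |
| $\{r(1+c),r\lvert1-c\rvert\}$ | $2\delta_r$ | $2\delta_r+2\delta_1+\mathbf 1\{r=1\}\delta_1$ | $2\delta_{r/(r+1)}+2\delta_{r/\lvert r-1\rvert}$ |
| $-2\cdot\mathbf 1\{c=1\}\{r\}$ | $4\delta_r$ | $2\delta_{r+1}+2\delta_{\lvert r-1\rvert}$ | $-4\cdot\mathbf 1\{r=1\}\delta_1$ |

The last row and column are evaluations at a point of mass $-1$. The first entry is independent of $c$. Its two neighbors each count, with weight $-2$, two positive solutions $c$, one of which is lost when $y=r$.

The central entry is the total mass of the solutions $c\in\mathbb R\setminus\{0,-1\}$ of the four equations $r(1+c)=\pm y\pm c$. If $r\ne1$, each has one real solution. Two of these are excluded when $y=r$, and two when $y=1$. If $r=1$, two equations behave in this way and contribute $-2+2\delta_1$. Of the other two, one is never satisfied. The last holds identically when $y=1$ and never otherwise, and contributes $3\delta_1$.

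Summing gives

$$\Phi_{\mathsf C}(0,\langle r\rangle)=140\langle r\rangle-56-24\cdot\mathbf 1\{r=1\}+16\Big(\langle r+1\rangle+\langle|r-1|\rangle+\Big\langle\frac r{r+1}\Big\rangle+\Big\langle\frac r{|r-1|}\Big\rangle\Big),$$

where the terms containing $|r-1|$ are absent for $r=1$. Take $r=1$, or add the expressions for $r$ and $1/r$. □

This already rules out a finite transfer matrix, with no complexity assumption.

**Corollary 4.** *For $n\ge2$, divide a cycle of length $4n$ into consecutive blocks of four vertices, and join the ends of each block by a chord. The counts of the resulting graphs $G_n$ satisfy no linear recurrence with constant coefficients.*

*Proof.* The graph $G_n$ is the closure of $\mathsf C(K^2)^n$. By Lemma 3, $\mathsf C(K^2)=(Q,\,23096+64\tau)$ for a fixed matrix $Q$. Thus

$$\mathcal B(G_n)=\operatorname{tr}Q^n-23224^n-\sum_j\binom n{2j}\binom{2j}j64^{2j}\,23096^{n-2j}.$$

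The first two terms have rational generating functions. The sum has generating function $((1-22968z)(1-23224z))^{-1/2}$, which is not rational. □

**Lemma 5.** *We have $\Phi_{\mathsf O}(U_q,1)=8\tau+50+30q$. There is a fixed element $F^*$ such that, for every rational $r>4$,*

$$\Phi_{\mathsf O}(0,[r])=24[r]+16Y_r+F^*.$$

*Proof.* Set $x=1$ and $S=\Sigma(1,y)$. Call $y$ *exceptional* if $y\in\{1/2,1,2\}$.

The loop of $(I,1)$ has kernel $-\phi(1,y)+2\int_{a>0}\phi(1,y,a,a)\,da$. The set $S+\{0,a,2a\}$ has $3|S|$ elements, less two for each pair in $S$ at distance $a$, and less one for each pair at distance $2a$ whose midpoint is not in $S$. So the integral is $3|S|+1+3\binom{|S|}2$ minus the number of three-term progressions in $S$. This is $31$ for nonexceptional $y$, $29$ for $y=2^{\pm1}$, and $18$ for $y=1$.

The kernel is therefore $57-25\delta_1-4\delta_2-4\delta_{1/2}$, with multiplier $50+8\tau$. By (4), the off-diagonal entry of $U_q$ adds $\tfrac32qN$, with multiplier $30q$.

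For the second formula, $\theta_r$ and $\theta_{1/r}$ have the same loop, by symmetry in $a,b$. By (2) its kernel is

$$-2\int_{a>0}\big(|D(1,y,a)|+\nu(a)\big)\,da,$$

where $\nu(a)$ is the multiplicity of $ra$ in $D(1,y,a)$. The sets $S$ and $S+a$ are disjoint except at the *special* points $a=1,\ y,\ 1+y,\ |1-y|$. For nonexceptional $y$ these four points are distinct, and $|\Sigma(1,y,a)|$ equals $6,6,7,7$ there. Hence the first summand contributes to the multiplier only at exceptional ratios, and it does not involve $r$.

Let $\nu'(a)$ count the solutions of $(s+ia)-(s'+i'a)=ra$ with $s,s'\in S$ and $i,i'\in\{0,1\}$. Such an equation has one positive solution $a$ if $s>s'$, and none otherwise. So $\int_{a>0}\nu'=-4\binom{|S|}2$, independently of $r$. Moreover $\nu'=\nu$ away from the special points. For exceptional $y$, each special point has $1+y+a\le4a<ra$, so both vanish there. For other $y$, the excess $\nu'-\nu$ is as follows.

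- At $a=1$, the sums are $\{0,1,2\}+\{0,y\}$, with $1$ and $1+y$ repeated. A distance $r$ must have the form $y+j$ with $|j|\le2$. For $j=-1,0,1$ it is counted $4,6,4$ times instead of $2,3,2$, and for $j=\pm2$ it is counted correctly. The excess is $2\delta_{r+1}+3\delta_r+2\delta_{r-1}$. The point $a=y$ gives the reciprocal ratios.
- At $a=1+y$, no distance is as large as $ra$.
- At $a=y-1>0$, only the sum $y$ is repeated. Its distances to the other sums are $1,a,y$, twice each. The excess is $2\delta_{(r+1)/r}+2\delta_{r/(r-1)}$. The point $a=1-y>0$ gives the reciprocal ratios.

None of the listed ratios is exceptional. Since points have mass $-1$, the integral of $\nu$ is that of $\nu'$ plus the total excess. The multiplier is thus $4(3[r]+2Y_r)$ plus a term independent of $r$. Doubling proves the claim. □

## 4 Treewidth two is enough for hardness

Let $\mathcal G_{\mathsf C}$ be the class of connected bipartite outerplanar graphs of maximum degree at most three. Let $\mathcal G_{\mathsf O}$ be the class of bipartite cacti of maximum degree at most four. Fix $\mathsf A\in\{\mathsf C,\mathsf O\}$. A *letter* is a pair that is a rational polynomial in $K$ or a rational polynomial in $L$.

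**Lemma 6.** *Fix a finite set of letters. Given an expression built from them by products and the operation $\mathsf A$, its closure can be evaluated in polynomial time with an oracle for $\mathcal B$ on $\mathcal G_{\mathsf A}$.*

*Proof.* Add the letters $(I,1)$ and $K^{-1}$, and multiply the expression by $(I,1)$. If $\mathsf A=\mathsf O$, rewrite each $\mathsf O(X)$ as $K^{-1}K\,\mathsf O(K^{-1}KX)$, where the displayed factors $K$ stand for single vertices and are not treated as letters.

Suppose every letter is replaced by a positive even power of $K$ or $L$. Closing then gives a simple graph in $\mathcal G_{\mathsf A}$. For $\mathsf C$, it is an even cycle with pendant leaves and noncrossing chords that respect the bipartition. For $\mathsf O$, it is a cactus, and the inserted vertices make every cycle even. The degree bounds hold by construction.

Let $Z$ be $K$ or $L$. Its eigenvalues $(\zeta_1,\zeta_2,\zeta_3)$ are

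$$(5+\sqrt{31},\ 5-\sqrt{31},\ 2)\qquad\text{or}\qquad(101+5\sqrt{457},\ 101-5\sqrt{457},\ 56).$$

They are multiplicatively independent. Indeed, conjugating a relation $\zeta_1^a\zeta_2^b\zeta_3^c=1$ gives $a=b$, since $|\zeta_1|\ne|\zeta_2|$. The product $\zeta_1\zeta_2$ is $-6$ or $-1224$, a multiple of $3$, whereas $\zeta_3$ is not. Hence $a=c=0$.

Write a letter in $\mathbb Q[Z]$ as $s_1P_1+s_2P_2+s_3P_3$, using the spectral idempotents of $Z$. If it occurs $m$ times, multilinearity shows that the closure equals $\sum_{|\alpha|=m}C_\alpha s^\alpha$, where the $C_\alpha$ do not depend on $s$. Replacing this letter throughout by $Z^{2\ell}$ gives $\sum_\alpha C_\alpha(\zeta^{2\alpha})^\ell$. The numbers $\zeta^{2\alpha}$ are distinct and nonzero. So the values for $1\le\ell\le\binom{m+2}2$ determine all $C_\alpha$ by a Vandermonde system.

Eliminate the letters one at a time in this way. Their number is fixed, so we query polynomially many graphs of polynomial size. All arithmetic takes place in $\mathbb Q(\sqrt{31},\sqrt{457})$. □

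**Lemma 7.** *There is a fixed finite set of letters, containing $\Pi=(0,1)$, such that for $q=a/4^j$ with $a\in\mathbb Z$ and $j\ge0$, the pair $(U_q,1)$ is an efficiently computable product of $O(j+\log(|a|+2))$ of them.*

*Proof.* The characteristic polynomials of $Q_K$ and $Q_L$ are irreducible quadratics. By the Chinese remainder theorem, $(Q,1)$ is a letter for every $Q$ in either field $\mathbb Q[Q_K]$ or $\mathbb Q[Q_L]$. Direct multiplication gives

$$\tfrac1{10}(Q_K+2I)^{-1}(Q_L+14I)=U_1,\qquad\tfrac1{10}Q_K^{-1}(Q_L-6I)=W:=\begin{pmatrix}1&9\\0&4\end{pmatrix}.$$

Thus $(U_{\pm1},1)$ and $(W^{\pm1},1)$ are products of two letters each. Now use $U_qU_{q'}=U_{q+q'}$ and $W^{-1}U_qW=U_{4q}$, following the base-four expansion of $q$. □

**Theorem 8.** *Computing $\mathcal B(G)$ is #P-complete under polynomial-time Turing reductions on each of the following classes:*

1. *connected bipartite outerplanar graphs of maximum degree at most three;*
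2. *bipartite cacti of maximum degree at most four.*

*Proof.* At bounded degree a tuple of truth tables has linear size, and its realizability is a linear programming problem. So the count is in #P. For hardness, write $\Phi(F)=\Phi_{\mathsf A}(0,F)$. For real polynomials $g_0,\dots,g_n$, put

$$F=g_0(\tau)\prod_{v=1}^n\Phi(g_v(\tau)),\qquad\Lambda(g_0,\dots,g_n)=\sigma(F)+F_1.$$

*Step 1: the oracle computes $\Lambda$ for a dense set of roots.* By Lemmas 3 and 5, the multiplier of $\mathsf A(U_q,1)$ is $\beta(\tau-\xi(q))$. Here $\beta=16$ and $\xi(q)=-16-15q/4$ for the chord, while $\beta=8$ and $\xi(q)=-(25+15q)/4$ for the loop.

Suppose each $g_v$ is monic with roots $\xi(q_{vi})$, where the $q_{vi}$ are dyadic rationals. Then

$$X_v=\Pi\prod_i\mathsf A(U_{q_{vi}},1)=\big(0,\ \beta^{\deg g_v}g_v(\tau)\big).$$

If $d=\sum_v\deg g_v$, then (3) gives $\operatorname{cl}\big(X_0\prod_{v\ge1}\mathsf A(X_v)\big)=-\beta^d\Lambda$. Lemmas 6 and 7 compute this in time polynomial in $n$, $d$ and the bit lengths of the $q_{vi}$.

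*Step 2: rounding.* Let the $g_v$ be nonconstant integer polynomials with all roots in $[-2,2]$. Let $c$ be the absolute product of their leading coefficients, and let $\|\cdot\|$ be the sum of the absolute coefficients in the group algebra. This norm is submultiplicative.

Every polynomial in $\tau$ is a combination of $1$ and the elements $[2^j]$. So Lemmas 3 and 5 give a constant $\gamma$ with $\|\Phi(g(\tau))\|\le\gamma\|g(\tau)\|$ for all $g$. Also $\|\tau-\xi\|\le5$ for $|\xi|\le3$. Replacing the roots one at a time, each by a number within $\eta\le1$ of it, therefore changes $\Lambda$ by at most $2c\,\gamma^nd\,5^d\eta$.

Real roots, with multiplicities, can be approximated in polynomial time by square-free factorization and Sturm bisection. Polynomially many bits of the $q_{vi}$ make the error less than $1/2$. Hence we can compute $\Lambda$ exactly whenever it is an integer.

*Step 3: perfect matchings.* Counting perfect matchings is #P-hard [8]. Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$, with $n$ even and no isolated vertex. From the first primes that are at least $5$, assign distinct primes $p_e$ to the edges and then larger distinct primes $p_v$ to the vertices. Put $J=\sum_vp_v$, and define integer polynomials by

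$$g_0(\tau)=\sum_{|j|\le J}\langle2^j\rangle,\qquad g_v(\tau)=\sum_{e\ni v}\big([2^{p_v}]-[2^{p_e}]\big).$$

Under the substitution $\tau=2\cos\vartheta$, the element $[2^p]$ becomes $2\cos p\vartheta$. The roots of $g_0$ are $2\cos(2\pi i/(2J+1))$ for $1\le i\le J$. For any $\varepsilon>0$, the function $g_v(2\cos\vartheta)+\varepsilon\cos p_v\vartheta$ alternates strictly in sign at $\vartheta=i\pi/p_v$, $0\le i\le p_v$. Letting $\varepsilon\to0$ shows that all $p_v$ roots of $g_v$ lie in $[-2,2]$.

In Lemmas 3 and 5, the terms independent of $r$ cancel in differences. With $\alpha=140$ or $24$, we get

$$\Phi(g_v(\tau))=\alpha\,g_v(\tau)+16\sum_{e\ni v}\big(Y_{2^{p_v}}-Y_{2^{p_e}}\big).$$

The coefficients of this element sum to zero, so $\sigma(F)=0$. Each of its ratios has 2-adic valuation in $[-p_v,p_v]$. Consequently $F_1$ is the sum of the coefficients of all powers of two in $\prod_v\Phi(g_v(\tau))$.

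Apply the algebra homomorphism that replaces every ratio by its odd part. It sends $g_v(\tau)$ to $0$ and $Y_{2^p}$ to $2Z_p$, where $Z_p=[2^p+1]+[2^p-1]$. Thus $\Lambda$ is the coefficient of $\langle1\rangle$ in

$$32^n\prod_v\sum_{e\ni v}(Z_{p_v}-Z_{p_e}).\tag{5}$$

For distinct primes $p,p'\ge5$, we have $\gcd(4^p-1,4^{p'}-1)=3$ and $9\nmid4^p-1$. Also $2^p-1$ and $2^p+1$ are coprime and exceed $3$. So each number $2^p\pm1$ has a prime factor dividing none of the others, and these numbers are multiplicatively independent.

The coefficient of $\langle1\rangle$ in a monomial in the $Z_p$ therefore factors over $p$. It is $0$ for $Z_p$ and $4$ for $Z_p^2$. In a term of (5), each $Z_{p_v}$ occurs at most once and each $Z_{p_e}$ at most twice. A term contributes only if every vertex selects an edge that is also selected by its other endpoint. Hence

$$\Lambda=64^n\cdot\#\{\text{perfect matchings of }\Gamma\}.$$

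This is an integer, and Step 2 computes it. □

## 5 Exact and approximate algorithms

The cycles of a cactus of maximum degree three are vertex-disjoint. The case $c=1$ of the next theorem therefore shows that the degree bound for cacti in Theorem 8 is sharp, unless FP = #P. The *cycle rank* of a connected graph is $|E|-|V|+1$.

**Theorem 9.** *Fix $\Delta$ and $c$. The count $\mathcal B(G)$ is computable in polynomial time on graphs of maximum degree at most $\Delta$ in which every component left after deleting the bridges has cycle rank at most $c$.*

*Proof.* The count is multiplicative over connected components, so assume $G$ is connected, with $n$ vertices. Root the tree of bridgeless components. Integrating everything below a bridge gives an even, scale-invariant function of its weight, that is, an element of $\mathcal H_0$. We compute these elements from the leaves upward. Each is determined by its integrals against $\mathbf 1\{x=0\}$ and $\mathbf 1\{x\ne0\}$.

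In a component, mark the vertex at the parent bridge, or any vertex in the root component. Also mark the vertices having at least three neighbors in the component. There are at most $2c+1$ marked vertices, joined by at most $3c$ paths.

An unmarked vertex, with its attached elements of $\mathcal H_0$, is a linear combination of kernels from a finite list depending only on $\Delta$. Its multiplier is thus supported on a fixed finite set $R$. By Theorem 2, the multiplier of a path has at most $(n+1)^{|R|}$ terms, and successive multiplication computes it.

Expand the path kernels and the factors at marked vertices into indicators of rational subspaces. This leaves polynomially many integrals in bounded dimension, each evaluated by a rank computation. The values passed along bridges are integers of $O(n)$ bits, and each ratio is a product of at most $n$ elements of $R$. So all bit lengths are polynomial. □

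The hardness in Theorem 8 is confined to exact evaluation. The dynamic program below is a version of Hliněný's finite-field algorithm [4], with its dependence on the field made explicit. We run it for many small primes.

**Theorem 10.** *Fix $\Delta$ and $t$. Given $0<\varepsilon<1$ and a graph $G$ of maximum degree at most $\Delta$ and treewidth at most $t$, an integer between $(1-\varepsilon)\mathcal B(G)$ and $\mathcal B(G)$ can be computed deterministically in time polynomial in $|V|$ and $1/\varepsilon$.*

*Proof.* Let $\mathcal X\subset\{0,1\}^{V\sqcup E}$ consist of the coefficient vectors of the forms $b_u+\sum_vw_{uv}z_v$. Put $m=|\mathcal X|\le2^\Delta|V|$, and order $\mathcal X$ linearly. For a field $\mathbb F$, set

$$\mathcal B_{\mathbb F}=\sum_{S\subseteq\mathcal X}(-1)^{|S|-\operatorname{rank}_{\mathbb F}S}.$$

Zaslavsky's theorem [10] gives $\mathcal B_{\mathbb Q}=\mathcal B(G)$. By the broken-circuit theorem [7], $\mathcal B_{\mathbb F}$ counts the sets $I\subseteq\mathcal X$ such that $\{x\}\cup\{y\in I:y>x\}$ is independent over $\mathbb F$ for every $x\in\mathcal X$.

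A set counted modulo a prime $p$ is also counted over $\mathbb Q$. Conversely, a set counted over $\mathbb Q$ is certified by $m$ nonzero minors. Each has absolute value at most $(\Delta+1)^{m/2}$, by Hadamard's inequality. Their product has at most $\Delta m^2$ prime divisors, and the set is counted modulo every other prime. Averaging over the first $\lceil\Delta m^2/\varepsilon\rceil$ primes shows that the largest $\mathcal B_{\mathbb F_p}$ among them lies in the required interval.

It remains to compute $\mathcal B_{\mathbb F_p}$ in time polynomial in $m$ and $p$. Take a binary tree decomposition and attach each vertex at its highest bag. This gives a binary hierarchy of vertex sets $A$, each with at most $\kappa=\Delta(t+1)$ edges in its boundary $\partial A$.

For a subspace $P\le\mathbb F_p^{\partial A}$, let $T_A(P)$ be the sum of $(-1)^{|S|-\operatorname{rank}S}$ over sets $S$ of vectors belonging to vertices of $A$ with $\operatorname{span}(S)\cap\mathbb F_p^{\partial A}=P$. For single vertices this is computed by enumeration.

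If $A=A_1\sqcup A_2$, vectors from the two parts share only coordinates in $\partial A_1\cap\partial A_2$. So spans with boundary subspaces $P_1,P_2$ intersect in $P_1\cap P_2$, and their sum has boundary subspace $(P_1+P_2)\cap\mathbb F_p^{\partial A}$. Therefore

$$T_A(P)=\sum_{(P_1+P_2)\cap\mathbb F_p^{\partial A}=P}(-1)^{\dim(P_1\cap P_2)}\,T_{A_1}(P_1)\,T_{A_2}(P_2).$$

Each table has at most $p^{\kappa^2}$ entries, of absolute value at most $2^m$. The single entry for $A=V$ is $\mathcal B_{\mathbb F_p}$. □

## 6 Exact checks and limitations

The kernels of Section 2 reproduce the values $\mathcal B(P_3)=152$, $\mathcal B(K_{1,3})=3224$ and $\mathcal B(C_4)=12440$ of [2].

Lemma 3 can be checked on the four-cycle with one doubled edge, treating the parallel edges as separate inputs. This multigraph is the closure of both $\mathsf C(K^2)$ and $\mathsf C(I,1)K^2$. Setting each half-edge weight to zero or integrating it over nonzero values shows that $\mathsf C(X)$ has the matrix

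$$\begin{pmatrix}-\operatorname{cl}(KXK)&\operatorname{cl}(KXN)\\-\tfrac12\operatorname{cl}(NXK)&\tfrac12\operatorname{cl}(NXN)\end{pmatrix}.$$

Formula (3) gives $319500-46320$ for the first description and $275356-2176$ for the second. Both equal $273180$. These checks were made without a computer, and the proofs do not rely on them.

The graphs in Theorem 8 have pendant leaves, and we do not settle the case of 2-connected outerplanar graphs. The reduction is a Turing reduction and uses cancellation. The exponents in Theorems 9 and 10 depend on the fixed parameters, and neither theorem covers unbounded degree.

## References

[1] R. Ehrenborg and M. Readdy, On valuations, the characteristic polynomial, and complex subspace arrangements, *Advances in Mathematics* **134** (1998), 32–42.

[2] A. Ferudun, *Bidirectional Inference Counts on Forests and Cycles*, manuscript, 29 September 2026.

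[3] L. A. Goldberg and M. Jerrum, Inapproximability of the Tutte polynomial, *Information and Computation* **206** (2008), 908–929.

[4] P. Hliněný, The Tutte polynomial for matroids of bounded branch-width, *Combinatorics, Probability and Computing* **15** (2006), 397–409.

[5] P. Hliněný, On some hard problems on matroid spikes, *Theory of Computing Systems* **41** (2007), 551–562.

[6] F. Jaeger, D. L. Vertigan and D. J. A. Welsh, On the computational complexity of the Jones and Tutte polynomials, *Mathematical Proceedings of the Cambridge Philosophical Society* **108** (1990), 35–53.

[7] G.-C. Rota, On the foundations of combinatorial theory I. Theory of Möbius functions, *Zeitschrift für Wahrscheinlichkeitstheorie* **2** (1964), 340–368.

[8] L. G. Valiant, The complexity of computing the permanent, *Theoretical Computer Science* **8** (1979), 189–201.

[9] O. Ya. Viro, Some integral calculus based on Euler characteristic, in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics **1346**, Springer, 1988, 127–138.

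[10] T. Zaslavsky, *Facing Up to Arrangements: Face-Count Formulas for Partitions of Space by Hyperplanes*, Memoirs of the American Mathematical Society **1**, no. 154, 1975.
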